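# A short proof of weak convergence for a double inertial subgradient extragradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Chen, Li and Ou proved that a double inertial subgradient extragradient algorithm converges weakly, with an $O(1/t)$ bound on the smallest squared residual. Their theorem concerns solvable variational inequalities in Hilbert spaces whose operator is Lipschitz continuous, pseudomonotone and sequentially weakly continuous. We give a short, self-contained proof for their whole range of parameters. After a change of variable, a difference of squares shows that the iteration is eventually Fejér monotone in a product space. A single feasible test point then shows that weak cluster points are solutions. As a by-product, pseudomonotonicity is needed only on the feasible set.

**2020 MSC:** 47J20, 65K15

**Keywords:** Variational inequality; Double inertial method; Subgradient extragradient method; Fejér monotonicity; Weak convergence

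## 1. Introduction

The purpose of this paper is to give a simpler proof of the main theorem of Tan, Chen, Li and Ou [1, Theorem 1]. Throughout, $\mathbb H$ is a real Hilbert space, $\mathbb C\subset\mathbb H$ is nonempty, closed and convex, and $\mathcal G:\mathbb H\to\mathbb H$. The variational inequality problem and its dual have the solution sets

$$\begin{aligned}
\mathrm{VI}(\mathbb C,\mathcal G)&=\{p\in\mathbb C:\ \langle \mathcal G(p),u-p\rangle\ge0\ \ \forall u\in\mathbb C\},\\
\mathrm{DVI}(\mathbb C,\mathcal G)&=\{p\in\mathbb C:\ \langle \mathcal G(u),u-p\rangle\ge0\ \ \forall u\in\mathbb C\}.
\end{aligned}$$

The extragradient method [2] projects twice onto $\mathbb C$ in each iteration. The subgradient extragradient algorithm (SEGA) [3] uses a half-space for the second projection. Dong et al. [4] introduced iterations with two inertial steps, and Yao et al. [5] combined them with the SEGA. The algorithm of Tan et al. [1] has, in addition, two step lengths, a nonmonotone step size rule and a larger range for the relaxation parameter. Two difficulties account for most of the length of its convergence proof.

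The first is the inertia. The standard treatment, which goes back to Alvarez and Attouch [6], uses an energy of the form

$$\|a_t-p\|^2-\eta\|a_{t-1}-p\|^2+\sigma\|a_t-a_{t-1}\|^2. \tag{1}$$

Because of the negative term, further arguments are used to bound this energy from below and to show that $\|a_t-p\|$ converges. In [1], and more recently in [8], these are a geometric series estimate and a lemma on second-order difference inequalities [7]. The rate in [1] takes another recursion. Maulén et al. [9] shorten the treatment for one inertial parameter: they prove by contradiction that the energy is nonnegative, and then sum the positive parts of the increments of $\|a_t-p\|^2$. Cortild and Peypouquet [10] extend this analysis to two inertial parameters, allowing variable parameters and errors. Their bound [10, Eq. (5)] on the relaxation parameter is the one used in [1].

The second difficulty is to show that weak cluster points are solutions. The usual argument, due to Vuong [11] and used in [1,12], perturbs a test point by $\epsilon_k\mathcal G(x_k)/\|\mathcal G(x_k)\|^2$ along a specially chosen subsequence. It treats zeros of $\mathcal G$ separately and ends with Minty's lemma [13, Lemma 2.1]. The perturbed points may leave $\mathbb C$, so pseudomonotonicity is assumed on all of $\mathbb H$.

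The shortest route to the theorem that we know from the literature combines [10, Theorem 2.1] with the argument of [11], and so contains both constructions. This raises a question:

> *can the theorem be proved, for the same parameters and with the same rate, without either construction?*

It can, as follows.

(i) The inertial step is handled by one difference of squares (Lemma 4). The energy appears directly as a sum of two squares. One inequality then gives boundedness, vanishing residuals, convergence of the distances and the rate.

(ii) Cluster points are identified with one fixed test point in $\mathbb C$ (Lemma 3).

(iii) We obtain [1, Theorem 1] with pseudomonotonicity on $\mathbb C$ only and the other hypotheses unchanged. The same proof gives [1, Theorem 2], in which $\mathcal G$ is quasimonotone on $\mathbb H$ and has no zero in $\mathbb C$, and the dual problem is solvable.

**Table 1.** Comparison of the two proofs.

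| Step | Proof in [1] | Present proof |
|---|---|---|
| Extragradient estimate | Two cases | One computation |
| Cluster points | Tolerances, subsequence, normalized perturbations, Minty's lemma | One test point |
| Inertial step | Four expansions of squared norms | One difference of squares |
| Boundedness and summability | Geometric series estimates | Read off from (11) |
| Convergence of distances | Second-order lemma from [7] | Read off from (11) |
| Vanishing residual | Chain of auxiliary limits | Read off from (11) |
| Rate | Recursion for positive parts, double sum | Read off from (11) |

Several ingredients are known. The auxiliary sequence in Lemma 4 comes from the analysis of the heavy ball method; see Ghadimi et al. [14], and see [15] for related reformulations of double inertial iterations. Our energy is algebraically of the classical form (1) (Remark 2), and the gain lies in deriving it directly as a sum of squares. Testing along a segment is Minty's idea [16], used for quasimonotone operators in [17]. Lemmas 1 and 2 are condensed versions of [1, Lemmas 3 and 4], and the uniqueness of the cluster point is Opial's argument [18]. All of these steps are proved below.

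Section 2 fixes the terminology. Section 3 states the algorithm and gives the proofs, and Section 4 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[s]_+=\max\{s,0\}$. Only three standard facts are used (see [19]). Bounded sequences in $\mathbb H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle w-\mathbf{Proj}_K(w),\,u-\mathbf{Proj}_K(w)\rangle\le0,\qquad\forall w\in\mathbb H,\ u\in K. \tag{2}$$

On a set $K\subset\mathbb H$, the mapping $\mathcal G$ is called

(i) *pseudomonotone* if $\langle\mathcal G(y),x-y\rangle\ge0$ implies $\langle\mathcal G(x),x-y\rangle\ge0$ for $x,y\in K$;

(ii) *quasimonotone* if $\langle\mathcal G(y),x-y\rangle>0$ implies $\langle\mathcal G(x),x-y\rangle\ge0$ for $x,y\in K$;

(iii) *sequentially weakly continuous* if $x_k\rightharpoonup x$ in $K$ implies $\mathcal G(x_k)\rightharpoonup\mathcal G(x)$.

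By definition, pseudomonotonicity on $\mathbb C$ implies quasimonotonicity on $\mathbb C$ and the inclusion $\mathrm{VI}(\mathbb C,\mathcal G)\subset\mathrm{DVI}(\mathbb C,\mathcal G)$.

## 3. Main results

We work under the following conditions.

(C1) $\mathrm{VI}(\mathbb C,\mathcal G)\ne\emptyset$.

(C2) $\mathcal G$ is $L$-Lipschitz continuous on $\mathbb H$ for some $L>0$, and it is pseudomonotone and sequentially weakly continuous on $\mathbb C$.

(C3) $\alpha_1>0$, $\theta\in(0,1)$, $\delta_t\ge1$, $\rho_t\ge0$, $\sum_t(\delta_t-1)<\infty$ and $\sum_t\rho_t<\infty$.

(C4) $\upsilon\in(0,2/(1+\theta))$, $\psi\in[0,1)$, $\mu\in[0,1]$ and $0<\zeta<\zeta_*:=2D/(B+\sqrt\Delta)$, where

$$\begin{gathered}
A=\psi(1+\psi)-\mu(1+\mu),\qquad B=1-\psi+2\psi^2,\qquad D=(1-\psi)^2,\\
\Delta=B^2-4AD=(1-3\psi)^2+4\mu(1+\mu)D.
\end{gathered}$$

These are the hypotheses of [1, Theorem 1], except that pseudomonotonicity is assumed only on $\mathbb C$. Indeed, $\zeta_*$ equals $(B-\sqrt\Delta)/(2A)$ if $\psi\ne\mu$ and $D/B$ if $\psi=\mu$, and these are the two bounds in [1, Eq. (22)].

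Since $B+\sqrt\Delta\ge B+1-3\psi=2D$, we have $\zeta<1$. Squaring the inequality $2D/\zeta-B>\sqrt\Delta$ gives

$$A\zeta^2-B\zeta+D>0. \tag{3}$$

### 3.1. The double inertial SEGA

**Algorithm 3.1** ([1, Algorithm 3.1]). Given $a_0,a_1\in\mathbb H$, perform the following steps for $t=1,2,\dots$

*Step 1.* Set $b_t=a_t+\psi(a_t-a_{t-1})$ and $c_t=a_t+\mu(a_t-a_{t-1})$.

*Step 2.* Set $d_t=\mathbf{Proj}_{\mathbb C}(c_t-\alpha_t\mathcal G(c_t))$.

*Step 3.* Set $f_t=\mathbf{Proj}_{H_t}(c_t-\upsilon\alpha_t\mathcal G(d_t))$, where

$$H_t=\{w\in\mathbb H:\langle c_t-\alpha_t\mathcal G(c_t)-d_t,\,w-d_t\rangle\le0\}.$$

*Step 4.* Set $a_{t+1}=(1-\zeta)b_t+\zeta f_t$ and

$$\alpha_{t+1}=\begin{cases}\min\{\theta R_t/(2l_t),\ \delta_t\alpha_t+\rho_t\},&l_t>0,\\ \delta_t\alpha_t+\rho_t,&l_t\le0,\end{cases}$$

where $R_t=\|c_t-d_t\|^2+\|f_t-d_t\|^2$ and $l_t=\langle\mathcal G(c_t)-\mathcal G(d_t),f_t-d_t\rangle$.

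If $c_t=d_t$, then $d_t$ is a solution by (2). Thus $\|c_t-d_t\|$ serves as the residual.

**Lemma 1.** *If $\mathcal G$ is $L$-Lipschitz continuous and (C3) holds, then $\alpha_t\ge\underline\alpha:=\min\{\alpha_1,\theta/L\}$ for all $t$, and $\alpha_t/\alpha_{t+1}\to1$.*

*Proof.* Since $2l_t\le2L\|c_t-d_t\|\|f_t-d_t\|\le LR_t$, we have $\alpha_{t+1}\ge\min\{\theta/L,\alpha_t\}$. This gives the lower bound. Next,

$$\log\alpha_{t+1}-\log\alpha_t\le\alpha_{t+1}/\alpha_t-1\le\varepsilon_t:=\delta_t-1+\rho_t/\underline\alpha,$$

and $\sum_t\varepsilon_t<\infty$. Hence $\log\alpha_t+\sum_{k\ge t}\varepsilon_k$ is nonincreasing and bounded below, so $\log\alpha_t$ converges. □

**Lemma 2.** *Let $\mathcal G$ be $L$-Lipschitz continuous and let (C3) and (C4) hold. Fix $\beta$ with*

$$0<\beta<1-|1-\upsilon|-\upsilon\theta=\min\{\upsilon(1-\theta),\,2-\upsilon(1+\theta)\}.$$

*Then there is $t_0\ge1$ such that*

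$$\|f_t-p\|^2-\|c_t-p\|^2\le-\beta\|c_t-d_t\|^2,\qquad\forall t\ge t_0,\ p\in\mathrm{DVI}(\mathbb C,\mathcal G). \tag{4}$$

*Proof.* By (2), $p\in\mathbb C\subset H_t$. We use in turn (2) for $H_t$, the inequality $\langle\mathcal G(d_t),d_t-p\rangle\ge0$, and the fact that $f_t\in H_t$:

$$\begin{aligned}
\langle c_t-f_t,p-f_t\rangle&\le\upsilon\alpha_t\langle\mathcal G(d_t),p-f_t\rangle\\
&\le\upsilon\alpha_t\langle\mathcal G(d_t),d_t-f_t\rangle=\upsilon\alpha_tl_t+\upsilon\alpha_t\langle\mathcal G(c_t),d_t-f_t\rangle\\
&\le\upsilon\alpha_tl_t+\upsilon\langle c_t-d_t,d_t-f_t\rangle.
\end{aligned}$$

Step 4 gives $2l_t\le\theta R_t/\alpha_{t+1}$, whatever the sign of $l_t$. Also, $\|c_t-f_t\|^2=R_t+2\langle c_t-d_t,d_t-f_t\rangle$. Therefore

$$\begin{aligned}
\|f_t-p\|^2-\|c_t-p\|^2&=2\langle c_t-f_t,p-f_t\rangle-\|c_t-f_t\|^2\\
&\le2\upsilon\alpha_tl_t-R_t+2(\upsilon-1)\langle c_t-d_t,d_t-f_t\rangle\\
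&\le-\bigl(1-|1-\upsilon|-\upsilon\theta\alpha_t/\alpha_{t+1}\bigr)R_t.
\end{aligned}$$

By Lemma 1, the last bracket is at least $\beta$ from some index $t_0$ on. □

The next lemma identifies weak cluster points.

**Lemma 3.** *Let $\mathcal G$ be quasimonotone and sequentially weakly continuous on $\mathbb C$. Suppose that $x_k\in\mathbb C$, $x_k\rightharpoonup x$, and*

$$\liminf_{k\to\infty}\langle\mathcal G(x_k),u-x_k\rangle\ge0,\qquad\forall u\in\mathbb C. \tag{5}$$

*Then $x\in\mathrm{VI}(\mathbb C,\mathcal G)$.*

*Proof.* We have $x\in\mathbb C$. Suppose that $\langle\mathcal G(x),u-x\rangle<0$ for some $u\in\mathbb C$. By weak continuity, we can fix $s\in(0,1)$ so small that $y=x+s(u-x)\in\mathbb C$ satisfies $\langle\mathcal G(y),u-x\rangle<0$. Then

$$\langle\mathcal G(y),x_k-y\rangle\to-s\langle\mathcal G(y),u-x\rangle>0. \tag{6}$$

For large $k$, quasimonotonicity gives $\langle\mathcal G(x_k),x_k-y\rangle\ge0$, and so

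$$\langle\mathcal G(x_k),u-x_k\rangle\le\langle\mathcal G(x_k),u-y\rangle\to(1-s)\langle\mathcal G(x),u-x\rangle<0.$$

This contradicts (5). □

We turn to the inertia. Put

$$\eta=(1-\zeta)\psi+\zeta\mu\in[0,1),\qquad v_t=a_t-a_{t-1},\qquad z_t=a_t+\frac{\eta}{1-\eta}\,v_t.$$

**Lemma 4.** *Under (C4), there are $\kappa,\omega>0$, depending only on $\psi,\mu,\zeta$, such that*

$$E_t(p):=(1-\eta)\|z_t-p\|^2+\kappa\|v_t\|^2$$

*satisfies*

$$E_{t+1}(p)+\omega\|v_t\|^2\le E_t(p)+\zeta\bigl(\|f_t-p\|^2-\|c_t-p\|^2\bigr),\qquad\forall t\ge1,\ p\in\mathbb H. \tag{7}$$

*Proof.* Let $\gamma=(1-\zeta)\psi/\zeta\ge0$ and $q=\frac1\zeta-\frac1{1-\eta}$. By Steps 1 and 4 and the definition of $z_t$,

$$\begin{aligned}
f_t&=a_t+\frac{v_{t+1}}{\zeta}-\gamma v_t,&\qquad z_{t+1}&=a_t+\frac{v_{t+1}}{1-\eta},\\
c_t&=a_t+\frac{\eta v_t}{\zeta}-\gamma v_t,&\qquad z_t&=a_t+\frac{\eta v_t}{1-\eta}.
\end{aligned}$$

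In particular, $\zeta(f_t-c_t)=(1-\eta)(z_{t+1}-z_t)=v_{t+1}-\eta v_t$. Hence $p$ cancels when we apply the identity $\|x-p\|^2-\|y-p\|^2=\langle x-y,x+y-2p\rangle$ to both pairs:

$$\begin{aligned}
&\zeta\bigl(\|f_t-p\|^2-\|c_t-p\|^2\bigr)-(1-\eta)\bigl(\|z_{t+1}-p\|^2-\|z_t-p\|^2\bigr)\\
&\qquad=\langle v_{t+1}-\eta v_t,\ q(v_{t+1}+\eta v_t)-2\gamma v_t\rangle\\
&\qquad\ge(q-\gamma)\|v_{t+1}\|^2-(q\eta^2-2\gamma\eta+\gamma)\|v_t\|^2.
\end{aligned} \tag{8}$$

The last step uses $2\langle v_{t+1},v_t\rangle\le\|v_{t+1}\|^2+\|v_t\|^2$. Inequality (8) is (7) with

$$\kappa=q-\gamma,\qquad\omega=(1-\eta)\bigl((1+\eta)q-2\gamma\bigr).$$

It remains to check the signs. From $\eta=\zeta\gamma+\zeta\mu$ and (3),

$$\begin{aligned}
\zeta\omega&=(1-\eta)(1+\eta-2\zeta\gamma)-\zeta(1+\eta)\\
&=(1-\psi+\zeta\psi)^2-\zeta^2\mu^2-\zeta\bigl(1+\psi+\zeta(\mu-\psi)\bigr)=A\zeta^2-B\zeta+D>0.
\end{aligned}$$

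Thus $\omega>0$. This gives $q>2\gamma/(1+\eta)\ge\gamma$, so $\kappa>0$. □

**Theorem 1.** *Let (C1)–(C4) hold, and let $\beta$ and $t_0$ be as in Lemma 2. Then the iterates $a_t$ of Algorithm 3.1 converge weakly to some $a^\dagger\in\mathrm{VI}(\mathbb C,\mathcal G)$, and*

$$\sum_{k=t_0}^\infty\bigl(\omega\|v_k\|^2+\zeta\beta\|c_k-d_k\|^2\bigr)\le E_{t_0}(p),\qquad\forall p\in\mathrm{VI}(\mathbb C,\mathcal G). \tag{9}$$

*In particular, with $\Gamma_t=\|a_t-a^\dagger\|^2$ and $\Psi_t=\Gamma_t-\Gamma_{t-1}$, there is $M_1>0$ such that*

$$\min_{t_0\le k\le t}\|c_k-d_k\|\le\left(\frac{\Gamma_{t_0}+\frac1{1-\eta}[\Psi_{t_0}]_++\frac1{1-\eta}M_1}{\zeta\beta(t-t_0+1)}\right)^{1/2},\qquad\forall t\ge t_0. \tag{10}$$

*Proof.* The set $\mathrm{DVI}(\mathbb C,\mathcal G)$ contains $\mathrm{VI}(\mathbb C,\mathcal G)$ and so is nonempty. For each $p\in\mathrm{DVI}(\mathbb C,\mathcal G)$, (4) and (7) give

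$$E_{t+1}(p)+\omega\|v_t\|^2+\zeta\beta\|c_t-d_t\|^2\le E_t(p),\qquad\forall t\ge t_0. \tag{11}$$

Since $E_t(p)\ge0$, the sequence $E_t(p)$ converges, and summing (11) gives the bound in (9). Hence $v_t\to0$, $c_t-d_t\to0$, and $\|z_t-p\|$ converges. So $\{z_t\}$ is bounded, and $a_t-z_t$, $c_t-z_t$ and $d_t-z_t$ all tend to $0$.

For $u\in\mathbb C$, (2) gives $\alpha_t\langle\mathcal G(c_t),u-d_t\rangle\ge\langle c_t-d_t,u-d_t\rangle$. By Lipschitz continuity and Lemma 1,

$$\langle\mathcal G(d_t),u-d_t\rangle\ge-(L+1/\underline\alpha)\|c_t-d_t\|\|u-d_t\|\to0.$$

By Lemma 3, every weak sequential cluster point of $\{d_t\}$, and hence of $\{z_t\}$, lies in $\mathrm{VI}(\mathbb C,\mathcal G)\subset\mathrm{DVI}(\mathbb C,\mathcal G)$.

If $p$ and $p'$ are two such points, then

$$2\langle z_t,p'-p\rangle=\|z_t-p\|^2-\|z_t-p'\|^2+\|p'\|^2-\|p\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, so $p=p'$. Thus $z_t$, and with it $a_t$, converges weakly to a point $a^\dagger\in\mathrm{VI}(\mathbb C,\mathcal G)$.

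Finally, (9) gives

$$\zeta\beta(t-t_0+1)\min_{t_0\le k\le t}\|c_k-d_k\|^2\le E_{t_0}(a^\dagger),$$

so (10) holds for any positive $M_1\ge E_{t_0}(a^\dagger)$. □

**Remark 1.** In [1, Remark 4], weak continuity is replaced by the condition that $x_k\rightharpoonup x$ implies $\|\mathcal G(x)\|\le\liminf_k\|\mathcal G(x_k)\|$. If $\mathcal G$ is pseudomonotone and Lipschitz continuous on $\mathbb H$, as assumed there, the same test point covers this variant. Only the proof of Lemma 3 changes.

Suppose that $x$ is not a solution, and choose $y$ as before, now using norm continuity. By (6), the boundedness of $\{x_k\}$ and the continuity of $\mathcal G$, there are $r>0$ and $k_0$ such that $\langle\mathcal G(y'),x_k-y'\rangle>0$ whenever $\|y'-y\|\le r$ and $k\ge k_0$. Hence $\langle\mathcal G(x_k),x_k-y'\rangle\ge0$ for all these $y'$ and $k$, that is,

$$r\|\mathcal G(x_k)\|\le\langle\mathcal G(x_k),x_k-y\rangle.$$

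Now (5) forces $\mathcal G(x_k)\to0$. Thus $\mathcal G(x)=0$ and $x$ is a solution, a contradiction.

**Remark 2.** Estimate (10) is [1, Eq. (23)]. It also holds with the constants chosen in the proof given there. The range of $\beta$ is the same, and $M_1$ is taken there to be a positive upper bound for $\sigma\sum_t\|v_t\|^2$, where $\sigma=\zeta^{-1}(1-\zeta)(1-\psi)-\omega$. Expanding $\|z_t-a^\dagger\|^2$ gives

$$E_t(a^\dagger)-\omega\|v_t\|^2=\Gamma_t-\eta\Gamma_{t-1}+\sigma\|v_t\|^2,$$

which is the energy (1). Keeping the term $\omega\|v_{t_0}\|^2$ on the left of (9), we obtain

$$\zeta\beta\sum_{k\ge t_0}\|c_k-d_k\|^2\le\Gamma_{t_0}+\sigma\|v_{t_0}\|^2\le\Gamma_{t_0}+M_1.$$

The right-hand side is at most the numerator in (10).

### 3.2. The quasimonotone case

The following result is [1, Theorem 2]. Its proof in [1] uses a second cluster point lemma with three cases. Here Lemma 3 already applies.

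**Theorem 2.** *Let (C3) and (C4) hold, and let $\mathrm{DVI}(\mathbb C,\mathcal G)\ne\emptyset$. Let $\mathcal G$ be quasimonotone and $L$-Lipschitz continuous on $\mathbb H$, sequentially weakly continuous on $\mathbb C$, and nonzero at every point of $\mathbb C$. Then the iterates of Algorithm 3.1 converge weakly to some $a^\dagger\in\mathrm{DVI}(\mathbb C,\mathcal G)$, and (10) holds.*

*Proof.* The proof of Theorem 1 uses (C1) and pseudomonotonicity only through three consequences: $\mathrm{DVI}(\mathbb C,\mathcal G)$ is nonempty, $\mathcal G$ is quasimonotone on $\mathbb C$, and $\mathrm{VI}(\mathbb C,\mathcal G)\subset\mathrm{DVI}(\mathbb C,\mathcal G)$. The first two are now assumed.

For the inclusion, let $p\in\mathrm{VI}(\mathbb C,\mathcal G)$, $u\in\mathbb C$ and $u_\epsilon=u+\epsilon\mathcal G(p)$ with $\epsilon>0$. Then $\langle\mathcal G(p),u_\epsilon-p\rangle\ge\epsilon\|\mathcal G(p)\|^2>0$, so $\langle\mathcal G(u_\epsilon),u_\epsilon-p\rangle\ge0$. Letting $\epsilon\to0$ gives $\langle\mathcal G(u),u-p\rangle\ge0$. □

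## 4. Conclusions

Under (C1)–(C4), inequality (11) says that from the index $t_0$ on, the pair $(z_t,v_t)$ is Fejér monotone with respect to $\mathrm{VI}(\mathbb C,\mathcal G)\times\{0\}$ in a weighted norm on $\mathbb H\times\mathbb H$. The weak convergence and the residual bound of Tan et al. then follow as they would for a method without inertia. The test point of Lemma 3 stays in $\mathbb C$, which removes the need for pseudomonotonicity outside the feasible set.

We have not treated the strong and linear convergence results of [1], its other three algorithms, or its line search variants. Lemma 4 holds for an arbitrary sequence $\{f_t\}$, so it is available for any inner step that satisfies an estimate like (4). It does use that $\psi$, $\mu$ and $\zeta$ are constant, as they are in [1]. It would be interesting to find an equally short argument for the variable parameters of [10].
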